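# Particle filtering with clipped weights: uniform convergence in time and noise level for dissipative signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clipping the $N_c$ largest of $N$ importance weights was proposed as a remedy for the instability of particle filters. We prove that it is one, and determine how many weights must be clipped. We consider dissipative signals in $\mathbb R^d$ with nondegenerate Gaussian-type process noise, some coordinates of which are observed in Gaussian noise of size $\sigma\in[0,1]$. No observability, contraction or uniform mixing is assumed. With multinomial resampling at every step, the mean square error for Lipschitz test functions is at most $C(N_c/N)^c$ whenever $N_c\ge N^{1-c}$. The constants depend on the model but not on time or on $\sigma$, and noiseless observations are allowed. Conversely, for each $\vartheta<1$ we construct a model in which every filter with $N_c\le N^\vartheta$, the standard one included, has a long-run error of order at least $\log N$ along a subsequence. Hence the clipped filter converges uniformly in time on the whole class if and only if $N_c=o(N)$ and $N_c=N^{1-o(1)}$.**

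## I. Introduction

A particle filter (PF) represents the posterior distribution of a hidden Markov signal by $N$ random samples, which it propagates, weights and resamples [1]. It is consistent as $N\to\infty$ for a fixed model and a fixed time. This guarantee says little about two ways in which filters break down. A sharp likelihood may leave all the weight on one particle. Over a long run, the particles may lose the signal and fail to find it again.

Míguez and Koblents [2] proposed to lower the $N_c$ largest weights to the value of the $N_c$-th largest, following the nonlinear importance sampler of [3] (see also [4]). In a simulation with precise sensors, their ClipSIR filter was much more accurate than standard sequential importance resampling (SIR). Their theorem gives convergence at each fixed time when $N_c/N\to0$, which also holds without clipping. Later work on static samplers shows that $N_c\le\sqrt N$ preserves the Monte Carlo rate [5]. These results leave open whether clipping prevents either breakdown, and how much clipping this would take.

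We answer both questions for partially observed dissipative signals with nondegenerate noise. With enough clipping, ClipSIR converges at a polynomial rate, uniformly in time and as the observation noise vanishes (Theorem 1). With too little, it can be lost almost all the time, even at a fixed noise level (Theorem 2). In particular, the choices $N^{1/3}$ of [2] and $\sqrt N$ of [5] can fail, whereas $N_c=\lceil N/\log N\rceil$ works throughout the class.

The classical time-uniform bounds require uniformly mixing kernels [6], [7]. For noncompact models, [8], [9] control the asymptotic variance, so that $N\to\infty$ is taken first, and [10] proves time-average consistency under a tightness condition on the particles. Other approaches need sufficiently informative observations [11] or constrain the particles to compact sets [12]. The recent Lyapunov estimates of [13] concern time-homogeneous models and leave observation-driven filters open. Small or absent observation noise has been treated with specially designed proposals [14] and with artificial kernels [15]. To our knowledge, no earlier result gives a bound uniform in both time and noise level for the class considered here.

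We borrow several ideas. Multiplicative control of filtering errors goes back to [7]. The selection of nearest neighbors, to which ClipSIR reduces without noise, is familiar from approximate Bayesian computation [16]. Our forgetting estimate uses the two-path argument of [17], [18]. The new step is to show that clipping corrects its own errors: whenever it distorts Bayes' rule substantially, it greatly increases the mass of the particles that follow the true filter.

Section II describes the models and the algorithm. Section III states the results and proves convergence. The example in Section IV proves the converse, and Section V discusses the scope of the results.

## II. Background

### A. Dissipative state space models

Let $\{X_t;t\ge0\}$ be a Markov chain in $\mathbb R^d$ with initial law $\pi_0$, kernel $K$ and transition density $k(x'|x)$. Write $x=(u,z)\in\mathbb R^m\times\mathbb R^{d-m}$ and $X_t=(U_t,Z_t)$. The observations are
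$$Y_t=U_t+\sigma\varepsilon_t,\qquad t\ge1,\quad 0\le\sigma\le1,$$
where the $\varepsilon_t$ are i.i.d. standard Gaussian vectors independent of the signal. The filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}$. The predictor $\xi_t=\pi_{t-1}K$ is identified with its density, and $(f,\mu)=\int f\,d\mu$.

We assume that there are Lipschitz maps $b:\mathbb R^d\to\mathbb R^d$ and $W:\mathbb R^d\to\mathbb R$, and constants $0<\rho<1$ and $0<B<\infty$, with the following properties.

**A1.** $W(x)\ge|x|$ and $W(b(x))\le\rho W(x)+B$.

**A2.** The density $k$ is positive and locally Lipschitz. With $D=|x'-b(x)|$,
$$k\le Be^{-D^2/B},\qquad|\nabla_{x'}\log k|\le B(1+D),\qquad|\nabla_x\log k|\le B(1+D^2).$$

**A3.** $\int e^{|x|^2/B}\pi_0(dx)<\infty$.

The basic example is $X_t=b(X_{t-1})$ plus nonsingular Gaussian noise, where $b$ is Lipschitz and $\|b(x)\|\le\rho\|x\|+B$ in some norm. This includes every stable linear drift, as well as multistable and chaotic ones.

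The assumptions are preserved by any diffeomorphism that has bounded first and second derivatives and a Lipschitz inverse. They therefore cover every sensor that forms the first $m$ components of such a map, in particular every linear sensor of full row rank.

### B. Particle filtering with clipped weights

Fix $1\le N_c\le N$. With resampling at every step, the ClipSIR algorithm of [2] reads as follows.

**Initialization.** Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$.

**Recursive update.**

1) Draw $\bar x_t^{(i)}=(\bar u_t^{(i)},\bar z_t^{(i)})$ from $k(\cdot|x_{t-1}^{(i)})$, independently for $i=1,\dots,N$.

2) Let $r_t$ be the $N_c$-th smallest of the distances $|\bar u_t^{(i)}-Y_t|$. Compute normalized weights $\bar w_t^{(i)}\propto G_t(\bar u_t^{(i)})$, where
$$G_t(u)=\min\Big\{1,\ \exp\frac{r_t^2-|u-Y_t|^2}{2\sigma^2}\Big\}.$$
For $\sigma=0$, use the limit $G_t(u)=\mathbf 1\{|u-Y_t|\le r_t\}$.

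3) Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $\bar\pi_t^N=\sum_i\bar w_t^{(i)}\delta_{\bar x_t^{(i)}}$, and let $\pi_t^N$ be their empirical measure.

The case $N_c=1$ is SIR. We measure the error by
$$\mathrm{MSE}_t(f)=E\big[\big((f,\pi_t^N)-(f,\pi_t)\big)^2\big],$$
where the expectation is over the observations and the particles.

## III. Uniform convergence of the clipped filter

### A. Main results

*Theorem 1:* Assume A1–A3. There are $c>0$ and $C<\infty$, depending only on the signal model and $m$, such that
$$\sup_{0\le\sigma\le1}\ \sup_{t\ge1}\ \mathrm{MSE}_t(f)\le C\Big(\frac{N_c}{N}\Big)^{c}$$
for every 1-Lipschitz $f$ and all $N^{1-c}\le N_c\le N$. In particular, $N_c=\lceil N^{1-c}\rceil$ gives a polynomial rate in $N$.

*Theorem 2:* Let $0<\vartheta<1$ and let $\mathcal S\subset\mathbb N$ be infinite. There exist a model satisfying A1–A3 (with $d=3$, $m=1$ and additive Gaussian noise), a 1-Lipschitz $f$, and an infinite set $\mathcal S'\subset\mathcal S$ such that
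$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathrm{MSE}_t(f)\ge\frac{1-\vartheta}{2000}\log N$$
for all $N\in\mathcal S'$, all $1\le N_c\le N^\vartheta$ and all $\sigma\in[0,1]$.

*Corollary 1:* For a sequence $N_c=N_c(N)$, the following are equivalent.

(i) $N_c/N\to0$ and $\log N_c/\log N\to1$.

(ii) $\sup_\sigma\sup_t\mathrm{MSE}_t(f)\to0$ for every model satisfying A1–A3 and every Lipschitz $f$.

(iii) There is a $\sigma\in[0,1]$ at which $\sup_t\mathrm{MSE}_t(f)\to0$ for every such model and every such $f$.

The idea behind Theorem 1 is as follows. Clipping keeps the bulk of the particles within a distance of order $\sqrt{\log(N/N_c)}$ of the origin, whatever the observations. The particle predictor therefore contains a small copy of the true predictor. Each step with a large clipping radius multiplies the mass of this copy by a power of $N/N_c$. That mass cannot exceed one, so there are few such steps. Between them, the algorithm follows Bayes' rule long enough to forget its errors.

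### B. Confinement and sampling error

Set $\alpha=N_c/N$ and $\ell=\sqrt{\log(1/\alpha)}$. The constants $c,C$ may change from line to line. They depend only on the model, as does the threshold implied by "small $\alpha$". None depends on $t$ or $\sigma$.

For functions on $\mathbb R^d$, write $\langle F\rangle=\int F$ (the mass) and $\|F\|=\int|F|$. For nonnegative $F,F'$ of positive mass,
$$\Big\|\frac F{\langle F\rangle}-\frac{F'}{\langle F'\rangle}\Big\|\le\frac{2\|F-F'\|}{\max\{\langle F\rangle,\langle F'\rangle\}}.\tag{1}$$

Let $\mathcal F_s$ be generated by $Y_{1:s}$ and all the $\bar x_{1:s}^{(i)}$. Put $\bar\pi_0^N=\pi_0$ and let $q_s$ be the density of $\bar\pi_{s-1}^NK$, so that $q_1=\xi_1$. Given $\mathcal F_{s-1}$, the $\bar x_s^{(i)}$ are i.i.d. with density $q_s$ and independent of $Y_s$.

*Lemma 1:* For some $\theta>0$ and $C_V\ge1$, the function $V=e^{\theta W^2}$ satisfies $KV\le C_VV^\rho$ and $\sup_tEV(X_t)<\infty$. For all $1\le N_c\le N$,
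$$\sup_tE(V,\bar\pi_t^N)\le C\alpha^{1-C_0},\qquad C_0=1+\frac1{1-\rho}.\tag{2}$$
Moreover, there is $C_1>0$ such that, for small $\alpha$ and $\kappa=\alpha^{C_1}$,
$$(V,\bar\pi_{s-1}^N)\le\alpha^{-C_0}\quad\Longrightarrow\quad q_s\ge\kappa\,\xi_s\mathbf 1\{V\le1/\alpha\}.\tag{3}$$

*Proof:* By A1, $W(x')\le\rho W(x)+C(1+D)$. Convexity gives $W(x')^2\le\rho W(x)^2+C(1+D)^2$. For small $\theta$, A2 and A3 then yield $KV\le C_VV^\rho$ and $(V,\pi_0)<\infty$. The bound on $EV(X_t)$ follows from Jensen's inequality.

At least $N_c$ particles have the maximal value $G_t=1$, so every normalized weight is at most $1/N_c$. Hence
$$E(V,\bar\pi_t^N)\le\alpha^{-1}E(KV,\bar\pi_{t-1}^N)\le C_V\alpha^{-1}\big[E(V,\bar\pi_{t-1}^N)\big]^\rho,$$
and (2) follows by induction.

The first bound in A2 implies that $k(\cdot|x)\ge c$ at some point within distance $C$ of $b(x)$. The second then gives $k\ge ce^{-CD^2}$. Under the hypothesis of (3), half of the mass of $\bar\pi_{s-1}^N$ lies in $\{|x|\le C\ell\}$. Thus $q_s\ge\alpha^C$ on $\{V\le1/\alpha\}$, while $\xi_s\le B$. ∎

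We use Lemma 1 to reduce Theorem 1 to bounded test functions. By Jensen's inequality, $E(|x|^4,\bar\pi_t^N)\le C(1+\ell^2)^2$. This proves the theorem when $\alpha$ is bounded away from zero. It also shows that the last resampling step adds at most $C(1+\ell^2)/N\le C\sqrt\alpha$ to the error.

It now suffices to prove, for small $\alpha$ and $N_c\ge N^{1-c}$, that
$$E\big[\big((f,\bar\pi_t^N)-(f,\pi_t)\big)^2\big]\le C\alpha^c\quad\text{for 1-Lipschitz }f:\mathbb R^d\to[1,2].\tag{4}$$
Indeed, truncating a 1-Lipschitz function with $f(0)=0$ at $\pm R$ changes it by at most $|x|^2/R$. Rescaling and applying (4) bounds its error by $CR^2\alpha^c+C(1+\ell^2)^2/R^2$, and we take $R=\alpha^{-c/4}$.

Fix $f$ as in (4). At time $s$, let $\mathbb B(r)=\{u:|u-Y_s|\le r\}$. For $\varphi\in\{1,f\}$, define
$$F_u^\varphi(x')=\int q_s(u,z)\,\varphi(u,z)\,k(x'|u,z)\,dz,$$
$$\mathcal E_s=\max_{\varphi}\ \sup_{r\ge0}\Big\|\frac1N\sum_{i:\ \bar u_s^{(i)}\in\mathbb B(r)}\varphi(\bar x_s^{(i)})\,k(\cdot|\bar x_s^{(i)})-\int_{\mathbb B(r)}F_u^\varphi\,du\Big\|.$$

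*Lemma 2:* $E\,\mathcal E_s\le CN^{-1/2}\alpha^{-C_0/2}$.

*Proof:* The Hilbert norm $\|F\|_*^2=\int F(x')^2(1+|x'|)^{d+1}dx'$ satisfies $\|F\|\le C\|F\|_*$ and $\|k(\cdot|x)\|_*^2\le CV(x)$. Condition on $\mathcal F_{s-1}$ and $Y_s$, and symmetrize with independent random signs. Given the particles, the sums over balls are the partial sums obtained by ordering the particles by distance from $Y_s$. Doob's $L^2$ inequality gives
$$E\,\mathcal E_s\le CN^{-1/2}[E(V,q_s)]^{1/2}.$$
Finally, $E(V,q_s)\le C\alpha^{1-C_0}$ by Lemma 1. ∎

### C. The exact filter as a linear flow

Let $g_s(du)$ be the Gaussian measure $N(Y_s,\sigma^2I)$, which is a point mass if $\sigma=0$. Let $p_s=\int\!\!\int\xi_s(u,z)\,dz\,g_s(du)$. This is the everywhere positive predictive density of the observation, evaluated at $Y_s$. Define the positive linear operator
$$L_sq(x')=\frac1{p_s}\int\!\!\int q(u,z)\,k(x'|u,z)\,dz\,g_s(du).$$
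Write $L_{s:j}=L_j\cdots L_s$, with $L_{j+1:j}$ the identity. Bayes' rule reads $L_{s:j}\xi_s=\xi_{j+1}$.

*Lemma 3:* Let $q\ge0$ be an integrable, $\mathcal F_{s-1}$-measurable random function.

(a) For $H\ge1$, $\ P\big(\sup_{j\ge s}\langle L_{s:j}q\rangle>H\langle q\rangle\big)\le1/H$.

(b) There is $\omega\in(0,1)$, depending only on the model, with the following property. For $n_0\ge1$ and $j=s+n_0-1$, there are variables $O_s(q)\ge0$ with $EO_s(q)\le e^{-n_0}E(V,q)$ and, if $\langle L_{s:j}q\rangle>0$,
$$\Big\|\frac{L_{s:j}q}{\langle L_{s:j}q\rangle}-\xi_{j+1}\Big\|\le2\Big[(1-\omega)^{n_0/2}+\frac{O_s(q)}{\langle L_{s:j}q\rangle}+O_s(\xi_s)\Big].$$

*Proof:* Consider the measure on paths $(x_s,\dots,x_{j+1})$ given by
$$\Gamma_q=q(x_s)\prod_{i=s}^j\frac{k(x_{i+1}|x_i)\,g_i(du_i)\,dz_i}{p_i}\;dx_{j+1}.$$
Its last marginal is $L_{s:j}q$. The density of $Y_{s:j}$ given $\mathcal F_{s-1}$ is $\prod_ip_i$, and integrating $g_i(du)$ over the value of $Y_i$ gives $du$. Therefore $E[\Gamma_q|\mathcal F_{s-1}]$ is the path measure of the signal started from $q$. Applied one step at a time, this shows that $\langle L_{s:j}q\rangle$ is a nonnegative martingale. The maximal inequality gives (a).

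For (b), choose $v_0$ with $v_0^{(1-\rho)/8}=eC_V^2$. Let $\mathcal O$ be the set of paths with more than $n_0/8$ points outside $\{V\le v_0\}$, and put $O_s(q)=\Gamma_q(\mathcal O)$. For the signal,
$$V(X_n)\,C_V^{-n}\,v_0^{(1-\rho)\#\{i<n:\ V(X_i)>v_0\}}$$
is a supermartingale. Taking $n=n_0+1$ gives the bound on $EO_s(q)$.

For two paths $x,x'$, put
$$\omega_i=\min\Big\{1,\ \frac{k(x_{i+1}|x_i')\,k(x_{i+1}'|x_i)}{k(x_{i+1}|x_i)\,k(x_{i+1}'|x_i')}\Big\}.$$
For $|\psi|\le1$, integrate $\psi(x_{j+1})-\psi(x_{j+1}')$ against $\Gamma_q\otimes\Gamma_{\xi_s}$, inserting the identity
$$1=\sum_i\omega_i\prod_{l<i}(1-\omega_l)+\prod_i(1-\omega_i).$$
The measure produced by the $i$-th summand is invariant under exchanging the two paths after time $i$. That summand thus contributes zero.

By compactness, $\omega_i\ge\omega>0$ when all four points lie in $\{V\le v_0\}$. If neither path belongs to $\mathcal O$, this holds for at least $n_0/2$ indices. Since $\Gamma_{\xi_s}$ has mass one, the integral is at most
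$$2\big[(1-\omega)^{n_0/2}\langle L_{s:j}q\rangle+O_s(q)+\langle L_{s:j}q\rangle O_s(\xi_s)\big].$$
Divide by $\langle L_{s:j}q\rangle$ and take the supremum over $\psi$. ∎

### D. One step of the clipped filter

For a constant $\gamma\in(0,1)$ to be fixed in Lemma 4, set
$$\beta=\alpha^\gamma,\qquad\delta=3\sqrt\beta,\qquad\eta=\kappa\alpha^2,\qquad\Lambda_s=\langle L_sq_s\rangle.$$
Call step $s$ *regular* if $r_s\le\beta^4$, and *irregular* otherwise. Put $\lambda_s=\Lambda_s$ at regular steps and $\lambda_s=\beta^2$ at irregular ones. Let $\chi_s$ be the smallest nonnegative function such that
$$L_sq_s\le\lambda_s\,(e^\delta q_{s+1}+\chi_s)\tag{5}$$
and, if $s$ is regular,
$$\lambda_sq_{s+1}\le e^\delta L_sq_s+\lambda_s\chi_s.\tag{6}$$
It is $\mathcal F_s$-measurable, and we set $\chi_0=0$.

The next lemma shows that $\chi_s$ is small. A regular step is then nearly a Bayes update, while an irregular step amplifies the exact flow by a factor of order $\beta^{-2}$.

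*Lemma 4:* There is $\gamma\in(0,1)$ such that the following holds for small $\alpha$. If $\mathcal E_s\le\alpha\eta/8$ and $p_s\ge\beta$, then $\langle\chi_s\rangle\le\eta$. If, in addition, $s$ is regular, then
$$\big|(f,\bar\pi_s^N)-\langle L_s(fq_s)\rangle/\Lambda_s\big|\le C\delta.\tag{7}$$

*Proof:* Define the clipped and exact unnormalized updates
$$S^\varphi=\int G_s(u)F_u^\varphi\,du,\qquad T^\varphi=\int F_u^\varphi\,g_s(du)=p_sL_s(\varphi q_s),$$
omitting the superscript when $\varphi=1$. Call a quantity *negligible* if it is $O(\alpha^p)$ for every $p$, uniformly in all other variables. Write $F\preceq F'$ if $(F-e^{\sqrt\beta}F')_+$ has negligible mass, and $F\simeq F'$ if also $F'\preceq F$.

*Step 1: sampling error.* The function $G_s$ is a probability mixture of indicators of balls $\mathbb B(r)$. Hence $S^\varphi$ is within $\mathcal E_s$ of its empirical counterpart. Almost surely, exactly $N_c$ particles lie in $\mathbb B(r_s)$. Writing $Q$ for the law of $u$ under $q_s$, we obtain
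$$\alpha/2\le Q(\mathbb B(r_s))\le2\alpha,\qquad\langle S\rangle\ge\alpha/2.\tag{8}$$
The empirical counterpart of $S$ has mass at least $\alpha$, so
$$\|q_{s+1}-S/\langle S\rangle\|\le\eta/4,\qquad|(f,\bar\pi_s^N)-\langle S^f\rangle/\langle S\rangle|\le\eta.\tag{9}$$

*Step 2: dependence on $u$.* We claim that $F_u^\varphi\simeq F_{u'}^\varphi$ whenever $|u-u'|\le2\beta$. The function $F_u^\varphi(x')$ is the integral of
$$k(u,z|x_0)\,\varphi(u,z)\,k(x'|u,z)$$
against $\bar\pi_{s-1}^N(dx_0)\,dz$. Suppose that $|(u,z)-b(x_0)|$ and $|x'-b(u,z)|$ are both at most $\beta^{-1/5}$. By A2, replacing $u$ by $u'$ changes the logarithm of the integrand by at most $C\beta^{3/5}\le\sqrt\beta$. The remaining region has mass at most $Ce^{-c\beta^{-2/5}}$, by the Gaussian bound in A2. This proves the claim.

The same bound gives $\langle F_u^\varphi\rangle\le C$. If $\sigma<\beta^2$, then $g_s$ has negligible mass outside $\mathbb B(\beta)$. Averaging the claim over $u'$ gives
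$$F_u^\varphi\simeq T^\varphi\qquad\text{for }u\in\mathbb B(\beta),\ \sigma<\beta^2.\tag{10}$$

*Step 3: regular steps.* We show that $S^\varphi\simeq aT^\varphi$ for a number $a>0$ that does not depend on $\varphi$.

If $\sigma\ge\beta^2$, take $a=(2\pi\sigma^2)^{m/2}$. Then $r_s^2/2\sigma^2\le\beta^4$, and the assertion follows from
$$e^{-|u-Y_s|^2/2\sigma^2}\le G_s(u)\le e^{r_s^2/2\sigma^2}e^{-|u-Y_s|^2/2\sigma^2}.\tag{11}$$
If $\sigma<\beta^2$, then $G_s\le e^{-c/\beta^2}$ outside $\mathbb B(\beta)$, so this region contributes negligible mass to $S^\varphi$. Take $a=\int_{\mathbb B(\beta)}G_s\le C$ and use (10).

Taking masses and using (8), we find $e^{-2\sqrt\beta}\le a\langle T\rangle/\langle S\rangle\le e^{2\sqrt\beta}$. Each of $S^\varphi/\langle S\rangle$ and $T^\varphi/\langle T\rangle=L_s(\varphi q_s)/\Lambda_s$ is therefore at most $e^\delta$ times the other, up to negligible mass. Together with (9), this gives $\langle\chi_s\rangle\le\eta$ and (7).

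*Step 4: irregular steps.* First we bound $S$ from below. If $\sigma\ge\beta^2$, use the left inequality in (11). Otherwise, use (10) and the fact that $G_s=1$ on $\mathbb B(\beta^4)$. In both cases,
$$c\beta^{4m}T\preceq S.\tag{12}$$

Next we bound $\langle S\rangle$ from above. By A2, for $v\in\mathbb R^d$,
$$\int\frac{k(x'+v|x)^2}{k(x'|x)}dx'\le\int k(x'|x)\,e^{2B|v|(1+D+|v|)}dx'\le Ce^{C|v|^2}.$$
The Cauchy–Schwarz inequality gives $Q(A+v)\le Ce^{C|v|^2}Q(A)^{1/2}$ for Borel sets $A\subset\mathbb R^m$ and $v\in\mathbb R^m$.

Let $R=c_1\ell$, where $c_1>0$ is so small that $Ce^{C(R+1)^2}\le\alpha^{-1/8}$ for small $\alpha$. Since $r_s>\beta^4$, the ball $\mathbb B(r_s+R)$ is covered by the translates of $\mathbb B(r_s)$ along a $\beta^4$-net of $\{|v|\le R+1\}$. Such a net needs at most $(C\ell\beta^{-4})^m$ points. Outside $\mathbb B(r_s+R)$ we have $G_s\le e^{-R^2/2}$. Thus (8) yields
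$$\langle S\rangle\le(C\ell\beta^{-4})^m\alpha^{-1/8}(2\alpha)^{1/2}+\alpha^{c_1^2/2}.$$

The constant $c_1$ does not depend on $\gamma$. Fix $\gamma$ so small that the right side is at most $\beta^{4m+4}$ for small $\alpha$. Since $T\ge\beta L_sq_s$, (8) and (12) give
$$c\beta^{-3}L_sq_s\preceq S/\langle S\rangle.$$
With (9), this proves $\langle\chi_s\rangle\le\eta$. ∎

### E. Proof of Theorem 1

Assume that $\alpha$ is small and $N\ge\alpha^{-(C_0+2C_1+8)}$. The latter condition has the form $N_c\ge N^{1-c}$. Set
$$H=\beta^{-1/10},\quad J_0=\lceil C_1/\gamma\rceil+1,\quad n_0=\lceil C_2\ell^2\rceil,\quad n=(J_0+1)(n_0+1),$$
where $C_2$ is large enough that
$$2\big[(1-\omega)^{n_0/2}+3\alpha^{-C_0-C_1}e^{-n_0}\big]\le\alpha.\tag{13}$$
Note that $n\le C\ell^2$. Fix $t$ and let $I=\{\max(1,t-n+1),\dots,t\}$.

*Step 1: a likely event.* Let $\mathcal G$ be the event that, for all $s\le j$ in $I$:

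1) $\mathcal E_s\le\alpha\eta/8$ and $p_s\ge\beta$;

2) $(V,\bar\pi_{s-1}^N)\le\alpha^{-C_0}$ and $(V,\xi_s)\le H$;

3) $\langle L_{s:j}q\rangle\le H\langle q\rangle$ for $q=\chi_{s-1}$, $\ q=|q_s-\xi_s|$ and $q=\xi_s\mathbf 1\{V>1/\alpha\}$;

4) $O_s(q_s)$ and $O_s(\xi_s)$ are at most $\alpha^{-C_0}e^{-n_0}$;

5) $\prod_{i=s}^j(\Lambda_i+\beta)\le H$.

Since $p_s$ is the conditional density of $Y_s$,
$$P(p_s<\beta)\le P(|Y_s|>C\ell)+C\beta\ell^m\le C/H.$$
For fixed $s$, the other conditions in 1)–4) fail with probability at most $C/H$, by Lemmas 1–3 and Markov's inequality. For 5), we have $E[\Lambda_i|\mathcal F_{i-1}]=1$, so $\prod_i(\Lambda_i+\beta)/(1+\beta)$ is a martingale of mean one. As $(1+\beta)^n\le2$, the maximal inequality gives the same bound. Hence $P(\mathcal G^c)\le Cn/H$.

The rest of the argument is deterministic and takes place on $\mathcal G$.

*Step 2: counting irregular steps.* By 2), the function $\xi_s\mathbf 1\{V>1/\alpha\}$ has mass at most $\alpha H$. Thus (3) and 3) give
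$$\langle L_{s:j}q_s\rangle\ge\kappa(1-\alpha H^2)\ge\kappa/2.\tag{14}$$

Fix $s\in I$. Let $P_j=\prod_{i=s}^j\lambda_i$, and let $J(s,j)$ be the number of irregular steps among $s,\dots,j$. At an irregular step, $\lambda_i\le\beta(\Lambda_i+\beta)$. So 5) implies $P_j\le H\beta^{J(s,j)}$.

Iterating (5), we obtain
$$L_{s:j}q_s\le e^{n\delta}\big(P_jq_{j+1}+\mathcal R_j\big),\qquad\mathcal R_j=\sum_{i=s}^jP_i\,L_{i+1:j}\chi_i.\tag{15}$$
By Lemma 4 and 3), $\langle\mathcal R_j\rangle\le nH^2\eta\le\kappa\alpha$. Taking masses in (15) gives
$$\langle L_{s:j}q_s\rangle\le2H\beta^{J(s,j)}+2\kappa\alpha.\tag{16}$$
Comparing with (14), we find $H\beta^{J(s,j)}\ge\kappa/8$. Since $\kappa=\beta^{C_1/\gamma}$, the window $I$ contains at most $J_0$ irregular steps.

*Step 3: runs of regular steps.* Suppose that $s,\dots,j$ are all regular. Iterating (6) gives
$$P_jq_{j+1}\le e^{n\delta}\big(L_{s:j}q_s+\mathcal R_j\big).$$
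Together with (15), this implies
$$\|P_jq_{j+1}-L_{s:j}q_s\|\le2n\delta\langle L_{s:j}q_s\rangle+2\kappa\alpha.$$
By (1) and (14),
$$\Big\|q_{j+1}-\frac{L_{s:j}q_s}{\langle L_{s:j}q_s\rangle}\Big\|\le4n\delta+8\alpha\le\tfrac12\beta^{1/3}.\tag{17}$$

*Step 4: recovery.* We claim that some $s_*\in I$ satisfies
$$\|q_{s_*}-\xi_{s_*}\|\le\beta^{1/3}.\tag{18}$$
If $1\in I$, take $s_*=1$. Otherwise, $I$ has $(J_0+1)n_0+J_0$ steps before $t$, of which at most $J_0$ are irregular. They include a run of $n_0$ regular steps. Let $s_*$ be the time just after this run. Then (18) follows from (17) and Lemma 3(b), using 4), (13) and (14).

*Step 5: persistence.* By (18) and 3), for $s_*\le j\le t$,
$$\|L_{s_*:j}q_{s_*}-\xi_{j+1}\|\le H\beta^{1/3}=\beta^{7/30}.\tag{19}$$
In particular, $\langle L_{s_*:t}q_{s_*}\rangle\ge1/2$. By (16), this forces $J(s_*,t)=0$. All steps from $s_*$ to $t$ are therefore regular, and (1) and (17)–(19) give $\|q_t-\xi_t\|\le\beta^{1/5}$.

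Using 3) once more, $\langle L_t|q_t-\xi_t|\rangle\le\beta^{1/10}$. Since $(f,\pi_t)=\langle L_t(f\xi_t)\rangle$, it follows that
$$|\Lambda_t-1|\le\beta^{1/10},\qquad|\langle L_t(fq_t)\rangle-(f,\pi_t)|\le2\beta^{1/10}.$$
Now (7) yields $|(f,\bar\pi_t^N)-(f,\pi_t)|\le C\beta^{1/10}$ on $\mathcal G$. Off $\mathcal G$ the error is at most one, and $P(\mathcal G^c)\le C\ell^2\beta^{1/10}$. This proves (4), and hence the theorem. ∎

## IV. Example

We construct a model with a trap. Inside it, selection favors exactly the noise values that keep the particles trapped. A fast coordinate makes the trap comparatively easy to enter, and a slow coordinate makes it much harder to leave.

### A. The model

Fix $\vartheta$, and put $\nu=10/\sqrt{1-\vartheta}$ and $h=h(N)=\sqrt{\log N}/\nu$. Choose $1<N_1<N_2<\cdots$ in $\mathcal S$ such that $h_j=h(N_j)$ satisfies $h_{j+1}\ge(j+1)h_j$. For constants $A,M$ given below, define the $A$-Lipschitz staircase
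$$\phi(x)=A\sum_j\min\{(x-h_j)_+,\,h_j\}.$$
The state $(u,v,z)$ starts at zero, only $u$ is observed, and
$$\begin{aligned}u_t&=-\phi(\max\{v_{t-1},z_{t-1}\})+\zeta_t,\\ v_t&=\zeta_t+\zeta_t'/(2\nu),\\ z_t&=(1-1/M)z_{t-1}+\zeta_t/M+\zeta_t''/M^2.\end{aligned}$$
Here $\zeta_t,\zeta_t',\zeta_t''$ are independent standard normal variables. Assumptions A1–A3 hold with $W=|u|+2A|v|+2AM|z|$ and $\rho=1-1/(2M)$.

A *kick* occurs when the signal and observation noises satisfy
$$4\nu^2h\le\zeta\le5\nu^2h,\qquad-11\nu^3h\le\zeta'\le-10\nu^3h,\qquad|\zeta''|,|\varepsilon|\le1.$$
For large $N$, its probability is at least $N^{2-\tau}$, where the positive integer $\tau$ depends only on $\nu$. Set
$$T=N^\tau,\qquad\Omega=\nu\sqrt{2\tau+6},\qquad n_1=\lceil8\nu^2(\tau+1)\rceil,$$
$$A=\Omega+2+(\tau+3)\nu^2,\qquad M=\lceil n_1(7+2\Omega)\rceil.$$

### B. Proof of Theorem 2

Let $N=N_j$ with $j$ large. All estimates below are uniform in $t$, $\sigma\in[0,1]$ and $N_c\le N^\vartheta$.

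Call $\max\{v,z\}$ the *level* of a state. We have $0\le\phi\le h$ at levels up to $h$. On the *plateau* $[2h,h_{j+1}]$, the function $\phi$ equals a constant $\phi_*\ge Ah$.

By Lemma 1 and Markov's inequality, there is a constant $C_*$ such that, with probability $1-o(1)$,
$$|X_t|\le h/4\quad\text{and}\quad\max_i|x_t^{(i)}|\le C_*h.\tag{20}$$
Let $\mathcal A_t$ be the event that (20) holds and at least half of the resampled particles $x_t^{(i)}$ have level at most $h$.

*Lemma 5:* Condition on any history of the signal and the algorithm up to time $t$ for which $\mathcal A_t$ holds. With probability at least $N^{1-\tau}$, all resampled particles lie on the plateau at all times $t+1,\dots,t+T$.

*Proof:* Condition also on a kick at time $t+1$. The signal then has $v_{t+1}\le0$ and $|z_{t+1}|\le h/2$, and $Y_{t+1}\ge(4\nu^2-2)h$.

Choose a constant integer $n_2$ with $(1-1/M)^{n_2}(7+C_*)\le1$. Call a time $s\ge t+2$ *loud* if one of the signal and observation noises $|\zeta_s|,|\zeta_s'|,|\varepsilon_s|$ exceeds $h/2$. With probability $1-o(1)$, the following hold for $t<s\le t+T$.

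(a) All noise variables of the particles have modulus at most $\Omega h$, and at most $2\nu h$ up to time $t+n_2$. The individual failure probabilities are at most $2N^{-\tau-3}$ and $2N^{-2}$.

(b) At each time, at least $N_c$ particles draw $\zeta\ge10h$. At time $t+1$, this holds among the offspring of particles of level at most $h$. The relevant binomial counts have mean $N^{(1+\vartheta)/2-o(1)}$, so Chernoff's bound applies.

(c) No particle with $G_s\le N^{-\tau-3}$ is resampled, nor any with $G_{t+1}\le N^{-3}$ at time $t+1$. The expected number of such draws is at most $2/N$.

(d) The signal has $z_s\le h$. The contribution of the noise after the kick is Gaussian with variance at most $2/M$, and $M\ge16\nu^2(\tau+1)$.

(e) No time up to $t+n_2$ is loud, and any $M+1$ consecutive times include fewer than $n_1$ loud ones. Indeed, times are loud independently, each with probability at most $6N^{-1/(8\nu^2)}$.

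It suffices to show that (a)–(e) keep all resampled particles on the plateau. By (a) and (20), their levels never exceed $(C_*+2\Omega)h\le h_{j+1}$. Only the lower bound $2h$ needs proof.

Suppose that all $\bar u_s^{(i)}$ are below $Y_s$, and let $u_*$ be the $N_c$-th largest. Since $\sigma\le1$,
$$G_s(u)\le e^{-h(Y_s-u_*)}\qquad\text{for }u\le u_*-h.\tag{21}$$

*The kick.* At time $t+1$, (a) shows that all particles have $u\le2\nu h$, and (b) gives $u_*\ge9h$. Hence $Y_{t+1}-u_*\ge3\nu^2h$. By (21) and (c), every resampled particle has $u\ge8h$. As $\phi\ge0$, it has $\zeta\ge8h$.

*Typical times.* Call $s\ge t+2$ *typical* if neither $s$ nor $s-1$ is loud. The signal then has level at most $h$ at time $s-1$, so $Y_s\ge-2h$.

If all parents are on the plateau, their offspring have $u=-\phi_*+\zeta\le(\Omega-A)h$. Thus $Y_s-u_*\ge(\tau+3)\nu^2h$, while $u_*\ge-\phi_*+10h$ by (b). Again, (21) and (c) show that every resampled particle has $\zeta\ge8h$.

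*Induction.* Let $\underline z_s$ be the smallest $z$-coordinate of the resampled particles. At time $t+1$, and afterwards as long as all parents are on the plateau,
$$\underline z_s\ge\Big(1-\frac1M\Big)\underline z_{s-1}+\frac{7h}M-\frac{(7+2\Omega)h}{M}\,\mathbf 1\{s\ge t+2\text{ is not typical}\}.$$
All times $t+2,\dots,t+n_2$ are typical. Up to time $t+n_2$, the bound $\zeta\ge8h$ and (a) give $v\ge7h$. So the fast coordinate keeps the particles on the plateau until then, and $\underline z_{t+n_2}\ge6h$ by the choice of $n_2$.

Afterwards, any $M$ consecutive times include fewer than $2n_1$ that are not typical. Since $(1-1/M)^M\le1/2$, summing the recursion gives
$$\underline z_s\ge6h-4n_1(7+2\Omega)h/M\ge2h.$$
The slow coordinate therefore keeps the particles on the plateau until time $t+T$. ∎

Intersect $\mathcal A_t$ with the event in Lemma 5. As $t$ ranges over $T$ consecutive times, these intersections are disjoint, because $\mathcal A_{t'}$ cannot hold while all particles are on the plateau. The average of $P(\mathcal A_t)$ over any such block is therefore at most $N^{\tau-1}/T=1/N$.

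Take $f=\max\{v,z,0\}$. If (20) holds and $\mathcal A_t$ fails, then $(f,\pi_t^N)\ge h/2$. On the other hand,
$$P\big((f,\pi_t)>h/4\big)\le4Ef(X_t)/h=o(1).$$
The average of $\mathrm{MSE}_t(f)$ over every block is thus at least
$$(1-o(1))\frac{h^2}{16}\ge\frac{h^2}{20}=\frac{1-\vartheta}{2000}\log N.$$
Let $\mathcal S'$ consist of all sufficiently large $N_j$. ∎

### C. Proof of Corollary 1

Theorem 1 shows that (i) implies (ii), which implies (iii). Assume (iii). Theorem 2 rules out $\liminf\log N_c/\log N<1$.

Suppose that $N_c\ge\alpha_0N$ along a subsequence, for some $\alpha_0>0$. Take i.i.d. standard normal scalar states and $f(x)=x$, so that $(f,\pi_1)=Y_1/(1+\sigma^2)$. We have $|(f,\bar\pi_1^N)|\le N_c^{-1}\sum_i|\bar x_1^{(i)}|$. The right side is independent of $Y_1$ and has mean at most $1/\alpha_0$. By Jensen's inequality,
$$\mathrm{MSE}_1(f)\ge E\Big[\Big(\frac{|Y_1|}{1+\sigma^2}-\frac1{\alpha_0}\Big)_+^2\Big]>0$$
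along the subsequence. This contradicts (iii). ∎

## V. Conclusions

For models satisfying A1–A3, transforming the weights is enough to make a particle filter converge uniformly in time and noise level. The proposal remains the prior kernel, and the particles are not otherwise moved or constrained. The schedules that work for the whole class are exactly those with $N_c=o(N)$ and $N_c=N^{1-o(1)}$, which is far more clipping than fixed-time analysis suggests.

The exponent in Theorem 1 depends on the model and has not been optimized, and we make no claim about its dependence on the dimension. The counterexample is nonlinear and works along a subsequence of particle numbers. The navigation experiment of [2] lies outside our assumptions: among other differences, its dynamics are not dissipative and its process noise is singular. Our results leave the long-run behavior of ClipSIR in that setting open.

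## References

[1] A. Doucet, N. de Freitas, and N. Gordon, Eds., *Sequential Monte Carlo Methods in Practice*. Springer, 2001.

[2] J. Míguez and E. Koblents, "Particle filtering with transformed weights," in *Proc. IEEE CAMSAP*, 2013.

[3] E. Koblents and J. Míguez, "A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models," *Statistics and Computing*, vol. 25, 2015.

[4] E. L. Ionides, "Truncated importance sampling," *J. Comput. Graph. Statist.*, vol. 17, 2008.

[5] J. Míguez, I. P. Mariño, and M. A. Vázquez, "Analysis of a nonlinear importance sampling scheme for Bayesian parameter estimation in state-space models," *Signal Processing*, vol. 142, 2018.

[6] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

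[7] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[8] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, 2013.

[9] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, 2014.

[10] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, vol. 119, 2009.

[11] K. Heine and D. Crisan, "Uniform approximations of discrete-time filters," *Adv. Appl. Probab.*, vol. 40, 2008.

[12] U. Erdogan, G. J. Lord, and J. Míguez, "On a class of constrained particle filters for continuous-discrete state space models," arXiv:2604.21538, 2026.

[13] "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

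[14] A. Zhumekenov, A. Beskos, D. Crisan, A. Jasra, and N. Kantas, "Particle filtering for a class of state-space models with low and degenerate observational noise," arXiv:2601.08411, 2026.

[15] P. Del Moral, J. Jacod, and P. Protter, "The Monte-Carlo method for filtering with discrete-time observations," *Probab. Theory Related Fields*, vol. 120, 2001.

[16] G. Biau, F. Cérou, and A. Guyader, "New insights into approximate Bayesian computation," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 51, 2015.

[17] M. L. Kleptsyna and A. Yu. Veretennikov, "On discrete time ergodic filters with wrong initial data," *Probab. Theory Related Fields*, vol. 141, 2008.

[18] R. Douc, G. Fort, E. Moulines, and P. Priouret, "Forgetting the initial distribution for hidden Markov models," *Stochastic Process. Appl.*, vol. 119, 2009.
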